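# The role of the ordering cone in $K$-$F$ convexity and higher-order symmetric duality

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subset R^k$ be a closed convex pointed cone with nonempty interior, and let $\nu$ be the largest number of negative coordinates of a vector in its dual cone. We prove that the sublinear functional in $K$-$F$ convexity can be replaced by the maximum of $\max\{1,\nu\}$ of its linear minorants, provided the higher-order terms are absent or are quadratic forms. This number is best possible for every $K$. First-order $K$-$F$ convexity coincides with cone invexity in all dimensions exactly when $K$ meets every edge of the standard simplex.

The same edge condition is necessary and sufficient for the weak duality theorem of Debnath, Gupta and Kumar when both variables are free and not both scalar. If either variable is restricted to a cone other than the whole space, their hypothesis $R^k_+\subseteq K$ is necessary. We also find all cones and dimensions for which almost every linear perturbation of every $C^2$ map is $K$-$F$ convex for some $F$.

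**MSC:** 90C29; 90C46; 26B25

**Keywords:** symmetric duality; $K$-$F$ convexity; cone invexity; support function; fixed point theorem

## 1 Introduction

A multiobjective program with ordering cone $K\subset R^k$ has the form

$$\text{(P)}\qquad K\text{-minimize }\phi(x)\quad\text{subject to }x\in X^0\subseteq R^n .$$

Its duality theory often replaces the term $(x-u)^T\nabla\phi_i(u)$ of the gradient inequality by something more general. Hanson [1] used $\eta(x,u)^T\nabla\phi_i(u)$, which defines invexity, and Craven [2] carried this over to cones. Hanson and Mond [3] used $F_{x,u}(\nabla\phi_i(u))$ with $F_{x,u}$ sublinear.

Craven and Glover [4] showed that a differentiable real function is invex precisely when its stationary points are global minimizers. Hence real $F$-convex functions are invex. Equivalences of this kind were studied further by Lee *et al.* [5] and Caprari [6]. For the componentwise order it suffices to replace $F_{x,u}$ by any linear minorant, and this works whenever $R^k_+\subseteq K$.

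Agarwal *et al.* [7] treated Mond-Weir type symmetric duals under higher-order $K$-$F$ convexity, and Suneja and Louhan [8] worked with higher-order cone invexity. Debnath *et al.* [9] proved weak duality for a nondifferentiable Wolfe type pair under $K$-$F$ convexity and the additional hypothesis $R^k_+\subseteq K$.

That hypothesis reflects a feature of the definition: $F$ acts on one coordinate at a time, whereas $K$ need have no relation to the coordinates. This raises a question that does not seem to have been asked. *What does $K$-$F$ convexity mean when $K$ does not contain the orthant, and for which $K$ does it still give weak duality?*

In this paper, Theorem 3.1 classifies the cones that give weak duality, except when both variables are free and scalar. Theorems 3.2 and 3.3 find, for every $K$, how many linear minorants are needed to replace $F$ when the higher-order terms are zero or quadratic forms. The classical equivalence with invexity is the case $\nu=0$, and the general case is proved by a fixed point argument. Theorem 3.4 describes the opposite extreme, in which first-order $K$-$F$ convexity holds for almost all maps.

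## 2 Definitions and preliminaries

Throughout, $K\subset R^k$ is a closed convex pointed cone with nonempty interior. Its dual $K^+=\{\lambda:\lambda^Tt\ge0\text{ for all }t\in K\}$ has the same properties. The standard basis vectors are denoted by $\varepsilon_i$, and their convex hull is the standard simplex. Every sublinear $\Psi:R^n\to R$ is the support function $S(a|Q)=\max_{\eta\in Q}\eta^Ta$ of a nonempty compact convex set $Q$.

**Definition 2.1** [7, 9] Let $X\subseteq R^n$ be open, let $\phi:X\to R^k$ and $g_1,\dots,g_k:R^n\to R$ be differentiable, and let each $F_{x,u}:R^n\to R$ be sublinear. We call $\phi$ *higher-order $K$-$F$ convex at $u$ with respect to $g$* if, for all $x\in X$ and $r_1,\dots,r_k\in R^n$,

$$\Big(\phi_i(x)-\phi_i(u)-F_{x,u}\big(\nabla\phi_i(u)+\nabla g_i(r_i)\big)-g_i(r_i)+r_i^T\nabla g_i(r_i)\Big)_{i=1}^k\in K. \tag{1}$$

For $g=0$ we simply say *$K$-$F$ convex*. If no point is named, the condition is required at every $u\in X$. As in [9], no regularity of $F$ in $(x,u)$ is assumed.

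**Definition 2.2** A sublinear functional has *rank at most $s$* if it is the maximum of $s$ linear functionals. We say the same of $F$ if it holds for every $F_{x,u}$. Rank one, $F_{x,u}(a)=\eta(x,u)^Ta$, defines (higher-order) *$K$-invexity*.

**Definition 2.3** For $\lambda\in R^k$, let $J_+(\lambda)$ and $J_-(\lambda)$ be the index sets of its positive and negative coordinates. Put

$$\nu=\nu(K)=\max\{|J_-(\lambda)|:\lambda\in K^+\}.$$

A small perturbation shows that the maximum is attained at some $\lambda\in\operatorname{int}K^+$ with no zero coordinate.

**Lemma 2.1** *For $0\le s<k$, we have $\nu\le s$ if and only if $K$ meets every $s$-dimensional face of the standard simplex. In particular, $\nu=0$ means $R^k_+\subseteq K$, and $\nu\le1$ means that $K$ meets every edge.*

*Proof* By strict separation, $K$ misses $\operatorname{conv}\{\varepsilon_j:j\in J\}$ exactly when some $\lambda\in K^+$ is negative on all of $J$. □

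**Lemma 2.2** *If $\sum_i\lambda_ia_i=0$ and $|J_-(\lambda)|\le1$, then $\sum_i\lambda_i\Psi(a_i)\ge0$ for every sublinear $\Psi$.*

*Proof* For $\lambda\ge0$ the sum is at least $\Psi(0)=0$. If $J_-(\lambda)=\{j\}$, apply $\Psi$ to $|\lambda_j|a_j=\sum_{i\ne j}\lambda_ia_i$. □

The next lemma is the main tool. Its proof combines the pattern of the Gale-Nikaido-Debreu equilibrium argument with the classical identification of unordered tuples of complex numbers and monic polynomials.

**Lemma 2.3** *Let $Q\subset R^n$ be nonempty, compact and convex, let $\psi_1,\dots,\psi_k:Q\to R$ be continuous, and let $s=\max\{1,\nu\}$. Then there are $s$ points of $Q$ whose convex hull $Q'$ satisfies*

$$\Big(\max_Q\psi_i-\max_{Q'}\psi_i\Big)_{i=1}^k\in K .$$

*Proof* Choose a continuous $\gamma:R\to Q$ such that $\gamma(i)$ maximizes $\psi_i$ for $i=1,\dots,k$. Let $\mathcal P$ be the convex hull of the finitely many monic polynomials of degree $s$ with all roots in $\{1,\dots,k\}$. For $\pi\in\mathcal P$ with complex roots $\zeta_1,\dots,\zeta_s$, set

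$$Q_\pi=\operatorname{conv}\{\gamma(\operatorname{Re}\zeta_l):1\le l\le s\},\qquad \Phi_i(\pi)=\max_Q\psi_i-\max_{Q_\pi}\psi_i .$$

The roots of a monic polynomial depend continuously on its coefficients, so $\Phi:\mathcal P\to R^k_+$ is continuous. Moreover, $\pi(i)=0$ implies $\Phi_i(\pi)=0$.

Let $\lambda(\pi)=\operatorname{proj}_K\Phi(\pi)-\Phi(\pi)$, where $\operatorname{proj}_K$ is the Euclidean projection. This map is continuous, and

$$\lambda(\pi)\in K^+,\qquad \lambda(\pi)^T\Phi(\pi)=-\|\lambda(\pi)\|^2. \tag{2}$$

Define

$$T(\pi)=\{\omega\in\mathcal P:\ \omega(j)=0\text{ for all }j\in J_-(\lambda(\pi))\}.$$

This set is compact and convex. It is nonempty because $|J_-(\lambda(\pi))|\le s$. Negative coordinates stay negative under small perturbations, so $T(\pi')\subseteq T(\pi)$ for $\pi'$ near $\pi$. Thus $T$ has closed graph.

Kakutani's theorem [10] says that a correspondence from a nonempty compact convex subset of a Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point. Take $\pi\in T(\pi)$. Then $\Phi_j(\pi)=0$ whenever $\lambda_j(\pi)<0$, so $\lambda(\pi)^T\Phi(\pi)\ge0$. By (2), $\lambda(\pi)=0$, that is, $\Phi(\pi)\in K$. □

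We shall also use a family of quadratic maps. Given $a_1,\dots,a_k\in R^{n-1}$, $b\in R^k$ and a sublinear $F_0$ on $R^{n-1}$, put

$$\phi_i(\xi,t)=a_i^T\xi+b_it+F_0(a_i)t^2 . \tag{3}$$

For $x=(\xi,t)$ and $u=(\xi',t')$, define the sublinear functional

$$F_{x,u}(a,\alpha)=(\xi-\xi')^Ta+(t-t')\alpha+(t-t')^2F_0(a). \tag{4}$$

Substitution gives $\phi_i(x)-\phi_i(u)=F_{x,u}(\nabla\phi_i(u))$. Hence $\phi$ is $K$-$F$ convex on $R^n$, whatever $K$ is.

## 3 Problem formulation

We recall the pair of [9]. Fix $e\in\operatorname{int}K$ and closed convex cones $C_1\subseteq R^n$, $C_2\subseteq R^m$ with nonempty interiors. The remaining data are open sets $S_1\supseteq C_1$ and $S_2\supseteq C_2$, compact convex sets $D\subset R^n$ and $E\subset R^m$, and differentiable functions $f_i(x,y)$, $h_i(x,y,p_i)$, $g_i(x,y,r_i)$. Here $(x,y)\in S_1\times S_2$, $p_i\in R^m$ and $r_i\in R^n$. Write

$$\alpha_i=\nabla_xf_i(u,v)+\nabla_{r_i}g_i(u,v,r_i),\qquad \beta_i=\nabla_yf_i(x,y)+\nabla_{p_i}h_i(x,y,p_i).$$

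Let $\tilde g$ have coordinates $g_i-r_i^T\nabla_{r_i}g_i$, evaluated at $(u,v,r_i)$. Let $\tilde h$ have coordinates $h_i-p_i^T\nabla_{p_i}h_i$, evaluated at $(x,y,p_i)$. The programs are

$$\begin{aligned}\text{(WHP)}\quad&K\text{-minimize }V_P=f(x,y)+\tilde h+\Big(S(x|D)-y^T\sum_i\lambda_i\beta_i\Big)e\\&\text{subject to }z-\sum_i\lambda_i\beta_i\in C_2^+,\quad x\in C_1,\quad z\in E,\\[4pt]\text{(WHD)}\quad&K\text{-maximize }V_D=f(u,v)+\tilde g-\Big(S(v|E)+u^T\sum_i\lambda_i\alpha_i\Big)e\\&\text{subject to }w+\sum_i\lambda_i\alpha_i\in C_1^+,\quad v\in C_2,\quad w\in D,\end{aligned}$$

with $\lambda\in\operatorname{int}K^+$ and $\lambda^Te=1$ in both. Apart from $R^k_+\subseteq K$, the hypotheses of [9, Theorem 3.1] are:

- (I) $f(\cdot,v)+((\cdot)^Tw)e$ is higher-order $K$-$F$ convex at $u$ with respect to $g(u,v,\cdot)$;
- (II) $-f(x,\cdot)+((\cdot)^Tz)e$ is higher-order $K$-$G$ convex at $y$ with respect to $-h(x,y,\cdot)$;
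- (A) $F_{x,u}(a)+u^Ta\ge0$ for all $a\in C_1^+$;
- (B) $G_{v,y}(b)+y^Tb\ge0$ for all $b\in C_2^+$.

We say that *weak duality is valid* for $(K,e,C_1,C_2)$ if these four conditions imply $V_D-V_P\notin K\setminus\{0\}$ for all remaining data and all feasible pairs. As in [9], the two feasible points share the same $\lambda$.

**Theorem 3.1** (Weak duality)

(a) *If $C_1\ne R^n$ or $C_2\ne R^m$, weak duality is valid if and only if $R^k_+\subseteq K$.*

(b) *If $C_1=R^n$, $C_2=R^m$ and $\max\{n,m\}\ge2$, weak duality is valid if and only if $K$ meets every edge of the standard simplex. The condition is also sufficient when $n=m=1$.*

*Proof* *Sufficiency.* In (a) this is the theorem of [9], whose scalarization we follow. Put $a_i=\alpha_i+e_iw$ and $\bar a=\sum_i\lambda_ia_i\in C_1^+$. Then

$$\sum_i\lambda_iF_{x,u}(a_i)\ge-u^T\bar a .$$

In (a) this follows from $\lambda\ge0$, sublinearity and (A). In (b) we have $\bar a=0$, and it follows from Lemmas 2.1 and 2.2. Multiplying the inclusion in (I) by $\lambda$ therefore gives

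$$\lambda^TV_D\le\lambda^Tf(x,v)+x^Tw-S(v|E).$$

The same argument with $G$ and the vectors $e_iz-\beta_i$ gives

$$\lambda^TV_P\ge\lambda^Tf(x,v)+S(x|D)-v^Tz .$$

Thus $\lambda^T(V_D-V_P)\le0$. This suffices because $\lambda\in\operatorname{int}K^+$.

*Necessity.* Take $S_1=R^n$, $S_2=R^m$, $D=\{0\}$, $E=\{0\}$ and $g=h=0$. Let $f(x,y)=\phi(x)$, $G_{v,y}(b)=-y^Tb$ and $y=v=0$. Then (II) and (B) hold. Feasibility means $x\in C_1$ and $\nabla(\lambda^T\phi)(u)\in C_1^+$, and

$$V_D-V_P=\phi(u)-\phi(x)-\big(u^T\nabla(\lambda^T\phi)(u)\big)e. \tag{5}$$

The choice $f(x,y)=-\phi(y)$ gives the same formulas with $(v,y,C_2)$ in place of $(x,u,C_1)$. We may therefore assume $C_1\neq R^n$ in (a), and $n\ge2$ in (b).

For (a), suppose $\nu\geq1$. Choose $\lambda\in\operatorname{int}K^+$ with $\lambda^Te=1$ and some $\lambda_j<0$. Choose $c\in C_1^+$ and $\xi\in C_1$ with $c^T\xi=1$. Let

$$\phi(x)=\exp(-c^Tx)\,\varepsilon_j,\qquad F_{x,u}(a)=-u^Ta+\mu\,\xi^Ta+\mu'\|a\| .$$

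Here $\mu,\mu'\ge0$ are selected, for each $(x,u)$, so that $F_{x,u}(-c)=\exp(c^T(u-x))-1$. Then (A) holds, and the vector in (1) is zero. Every $u$ is dual feasible. For $x=0$ and $u=-t\xi$, the difference (5) is

$$(\exp t-1)\,\varepsilon_j+|\lambda_j|\,t\,(\exp t)\,e,$$

which lies in $\operatorname{int}K$ for large $t$.

For (b), suppose $\nu\ge2$. Choose $\lambda\in\operatorname{int}K^+$ with $\lambda^Te=1$ and two negative coordinates $\lambda_j,\lambda_l$. Define scalars

$$a_j=1/|\lambda_j|,\qquad a_l=-1/|\lambda_l|,\qquad a_i=0\quad(i\ne j,l). \tag{6}$$

Then $\sum_i\lambda_ia_i=0$ and $\sum_i\lambda_i|a_i|=-2$. Use (3) and (4) in the first two coordinates of $R^n$, with $F_0=|\cdot|$ and $b_i=-2e_i-|a_i|$. Condition (I) holds, and (A) holds because $C_1^+=\{0\}$. Since $\lambda^Tb=0$, the point $u=0$ is dual feasible. At $x=(0,1,0,\dots,0)$, the difference (5) equals $2e$. □

**Example 3.1** The cone $K_1=\{t\in R^3:t_1,t_2\ge0,\ t_1t_2\ge t_3^2\}$ of positive semidefinite $2\times2$ matrices does not contain $R^3_+$. It contains $\varepsilon_1$ and $\varepsilon_2$, so it meets every edge. Hence weak duality with free variables is valid for $K_1$.

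The Lorentz cone $K_2=\{t:t_3\ge(t_1^2+t_2^2)^{1/2}\}$ is linearly isomorphic to $K_1$, but it misses the edge $[\varepsilon_1,\varepsilon_2]$. Take $e=(0,0,1)$, $\lambda=(-\frac12,-\frac12,1)$ and the following map of the form (3):

$$f(x,y)=\big(x_1-x_2+x_2^2,\ -x_1-x_2+x_2^2,\ -x_2\big).$$

Here $\lambda^Tf=-x_2^2$. The feasible points $u=0$ and $x=(0,1)$ give $V_D-V_P=e$, so weak duality fails for $K_2$.

We next determine how much of $F$ is needed in Definition 2.1.

**Theorem 3.2** (Reduction) *Let $g_i(r)=\frac12r^TH_ir$ with symmetric matrices $H_i$, possibly zero. Suppose that $\phi$ is higher-order $K$-$F$ convex at $u$ with respect to $g$. Then it is higher-order $K$-$F'$ convex at $u$ with respect to $g$ for some $F'\le F$ of rank at most $\max\{1,\nu\}$.*

*Proof* Fix $x$, and write $F_{x,u}=S(\cdot|Q)$ and $\Delta=\phi(x)-\phi(u)$. Let $\psi_i(\eta)=\eta^T\nabla\phi_i(u)+\frac12\eta^TH_i\eta$. For a nonempty compact convex set $Z$, put

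$$\begin{aligned}\tau_i^Z(r)&=S(\nabla\phi_i(u)+H_ir\,|\,Z)-\tfrac12r^TH_ir\\&=\max_{\eta\in Z}\big[\psi_i(\eta)-\tfrac12(\eta-r)^TH_i(\eta-r)\big].\end{aligned} \tag{7}$$

Condition (1) for the functional $S(\cdot|Z)$ reads

$$\Delta-\big(\tau_i^Z(r_i)\big)_{i=1}^k\in K\quad\text{for all }r_1,\dots,r_k. \tag{8}$$

By hypothesis it holds for $Z=Q$.

If $H_i$ has a positive eigenvalue, then $\tau_i^Q\to-\infty$ along a corresponding eigenvector. Keep the other $r_j$ fixed, divide (8) by $|\tau_i^Q(r_i)|$ and pass to the limit. This gives $\varepsilon_i\in K$. A negative eigenvalue likewise gives $-\varepsilon_i\in K$. As $K$ is pointed, every $H_i$ is semidefinite. In each of the cases (zero, positive semidefinite, negative semidefinite), (7) now yields

$$\Big(\max_Z\psi_i-\tau_i^Z(r)\Big)\varepsilon_i\in K\quad\text{for all }Z\text{ and }r. \tag{9}$$

If $r$ maximizes $\psi_i$ on the convex set $Z$, it also maximizes $\eta\mapsto\eta^T\nabla\psi_i(r)$ on $Z$. The first line of (7) then gives $\tau_i^Z(r)=\max_Z\psi_i$. Together with (9), this shows that (8) is equivalent to the single inclusion

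$$\Delta-\Big(\max_Z\psi_i\Big)_{i=1}^k\in K .$$

This inclusion holds for $Z=Q$. Adding the vector of Lemma 2.3 gives it for $Z=Q'$. Take $F'_{x,u}=S(\cdot|Q')$. □

**Theorem 3.3** (Sharpness) *Let $\nu\ge2$. For each statement below there is a quadratic $K$-$F$ convex map $\phi$, on some $R^n$, for which it holds.*

(a) *$\phi$ is not $K$-$F'$ convex for any $F'\le F$ of rank less than $\nu$.*

(b) *$\phi$ is not $K$-invex.*

(c) *Provided $k\ge\nu+2\lceil\log_2(\nu-1)\rceil+1$, the map $\phi$ is not $K$-$F'$ convex for any $F'$ of rank less than $\nu$, whether or not $F'\le F$.*

*Proof* Choose $\lambda\in K^+$ with $\nu$ negative and $k-\nu$ positive coordinates. Use (3) and (4) with $b=0$. Suppose that $\phi$ is $K$-$F'$ convex. Take $u=0$ and $x=(0,1)$, and put $F_1(a)=F'_{x,u}(a,0)$. Then (1) gives

$$\sum_i\lambda_iF_1(a_i)\le\sum_i\lambda_iF_0(a_i). \tag{10}$$

The rank of $F_1$ is at most that of $F'$, and $F'\le F$ implies $F_1\le F_0$.

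(a) Let $F_0$ be the Euclidean norm on $R^2$. Let the $a_j$ with $j\in J_-(\lambda)$ be distinct unit vectors, and let the other $a_i$ be zero. If $F_1\le F_0$, then (10) forces $F_1(a_j)=1$ for all $j\in J_-(\lambda)$. The linear functionals defining $F_1$ have norm at most one, so each $a\mapsto a_j^Ta$ must be among them.

(b) Use (6) and $F_0=|\cdot|$. For linear $F_1$, inequality (10) becomes $0\le-2$.

(c) By (b) we may assume $\nu\ge3$. Let $d=\lceil\log_2(\nu-1)\rceil$, and choose $\Sigma\subseteq\{\pm1\}^d$ with $\nu-1$ elements. In $R^d\times R$, put

$$c_0=(0,1),\qquad c_{l,\pm1}=(\pm\varepsilon_l,-1),\qquad c_\sigma=c_0+\sum_{l=1}^dc_{l,\sigma_l}=(\sigma,1-d)\quad(\sigma\in\Sigma).$$

For sublinear $\Psi$, the quantities

$$\Gamma_\sigma(\Psi)=\Psi(c_0)+\sum_l\Psi(c_{l,\sigma_l})-\Psi(c_\sigma),\qquad W(\Psi)=\Psi(c_0)+\Psi(-c_0)$$

are nonnegative. They are unchanged when a linear functional is subtracted from $\Psi$. Let $\Lambda=\sum_\sigma\Gamma_\sigma-\frac12W$.

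In $\Lambda(\Psi)$, the values at the $2d+1$ vectors $c_0,c_{l,\pm1}$ have nonnegative coefficients. The values at the $\nu$ vectors $-c_0,c_\sigma$ have negative coefficients. Since $k-\nu\ge2d+1$, we can choose the $a_i$ as nonnegative multiples of these vectors so that $\sum_i\lambda_i\Psi(a_i)=\Lambda(\Psi)$ for all sublinear $\Psi$.

Let $F_0(a)=\max\{0,\max_{\sigma\in\Sigma}(\sigma,1)^Ta\}$. It equals $1$ at $c_0$ and at each $c_\sigma$, and it vanishes at $-c_0$ and at each $c_{l,\pm1}$. Hence $\Lambda(F_0)=-\frac12$. To contradict (10), it remains to show that $\Lambda(\Psi)\ge0$ whenever $\Psi$ has rank less than $\nu$.

One of the linear functionals defining such a $\Psi$ agrees with $\Psi$ at two of the $\nu$ vectors $-c_0,c_\sigma$. After subtracting it, we have $\Psi\ge0$, and $\Psi$ vanishes at those two vectors. If they are $-c_0$ and $c_\sigma$, then $W=\Psi(c_0)\le\Gamma_\sigma$. If they are $c_\sigma$ and $c_{\sigma'}$, choose $l$ with $\sigma_l\ne\sigma'_l$. Since $c_{l,1}+c_{l,-1}=-2c_0$,

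$$2W\le2\Psi(c_0)+\Psi(c_{l,1})+\Psi(c_{l,-1})\le\Gamma_\sigma+\Gamma_{\sigma'} .$$

In both cases $\Lambda(\Psi)\ge0$. □

**Remark 3.1** Some restriction is needed in (c). For $K=-R^k_+$ we have $\nu=k$. Yet at first order one can always take $F'_{x,u}(a)=|\omega^Ta|$, where $\omega$ is a large multiple of a vector orthogonal to none of the nonzero gradients. On the other hand, $\nu(K\times R^l_+)=\nu(K)$. Thus (c) applies to any $K$ with $\nu\ge2$ once enough ordinary $F$-convex components are appended.

**Corollary 3.1** (Cone invexity) *In the following statements, $n$ and $F$ are arbitrary.*

(a) *Every $K$-$F$ convex map is $K$-invex if and only if $K$ meets every edge of the standard simplex. The same holds in the higher-order case when the $g_i$ range over quadratic forms.*

(b) *When the $g_i$ range over all differentiable functions, the corresponding statement holds if and only if $R^k_+\subseteq K$. Otherwise, for each $n$ there is an example on $R^n$ that requires rank greater than $n$.*

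*Proof* Part (a) follows from Lemma 2.1 and Theorems 3.2 and 3.3(b). In (b), if $R^k_+\subseteq K$, any linear minorant of $F_{x,u}$ will do.

Otherwise take $\lambda\in K^+$ with $\lambda_j<0$, and $e^0\in\operatorname{int}K$ with $\lambda^Te^0<|\lambda_j|$. Choose $\theta>0$ with $e^0+[0,\theta]\varepsilon_j\subset K$. Let $\chi$ be a smooth convex function that vanishes on $[0,1]$ and has slope $1$ on $[1+\theta,\infty)$. Then

$$\rho\chi'(\rho)-\chi(\rho)-\chi'(\rho)=\int_0^\rho(t-1)\chi''(t)\,dt\in[0,\theta]\qquad(\rho\ge0).$$

Hence (1) holds for $\phi=0$, $F_{x,u}=\|\cdot\|$ and $g=\chi(\|r_j\|)\varepsilon_j-e^0$.

If $F'_{x,u}$ has rank at most $n$, then $F'_{x,u}(\omega)\le0$ for some unit vector $\omega$: take $\omega$ in the kernel of $n-1$ of the defining functionals and choose its sign. At $r_j=(1+\theta)\omega$, the vector in (1) for $F'$ is $e^0+t\varepsilon_j$ with $t\ge1$. Its product with $\lambda$ is negative, so it is not in $K$. □

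For the last result, associate three numbers with each $\lambda\in K^+\setminus\{0\}$. Put $k_\pm=|J_\pm(\lambda)|$. Let $L$ be the linear span of the vectors of $K^+$ that have the same sign pattern as $\lambda$, zeros included, and put $\delta=\dim L$.

**Theorem 3.4** (Generic $K$-$F$ convexity) *For $n\ge1$, the following are equivalent.*

(i) *For every $C^2$ map $\phi:R^n\to R^k$ and Lebesgue almost every $k\times n$ matrix $M$, the map $\phi(x)+Mx$ is $K$-$F$ convex for some $F$.*

(ii) *Every $\lambda\in K^+\setminus\{0\}$ satisfies*

$$k_-\ge2\quad\text{and}\quad(k_--1)(n-k_+)>\min\{k_+,\delta-1\}.$$

*Proof* Call $\lambda\in K^+\setminus\{0\}$ an *obstruction* for $a_1,\dots,a_k\in R^n$ if $\sum_i\lambda_i\Psi(a_i)\ge0$ for every sublinear $\Psi$. We use two observations about the gradients $a_i=\nabla\phi_i(u)$.

First, if they have no obstruction, the convex cone $K+\{(\Psi(a_i))_{i=1}^k:\Psi\text{ sublinear}\}$ has dual $\{0\}$ and so equals $R^k$. Then $\phi$ is $K$-$F$ convex at $u$ for some $F$. Second, if $\lambda$ is an obstruction and $\phi$ is $K$-$F$ convex at $u$, then $u$ is a global minimizer of $\lambda^T\phi$.

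*Suppose that (ii) holds.* Fix one of the finitely many sign patterns in $K^+\setminus\{0\}$, and put $\kappa=(k_--1)(n-k_+)$. By (ii), $n>k_+$.

Let $\lambda$ be an obstruction with this pattern. Linear $\Psi$ give $\sum_i\lambda_ia_i=0$. Taking for $\Psi$ the distance to $\operatorname{span}\{a_i:i\in J_+\}$ shows that every $a_j$ with $j\in J_-$ lies in this span. Thus the $n\times(k_++k_-)$ matrix with columns $a_i$, $i\in J_+\cup J_-$, has rank at most $k_+$ and annihilates a nonzero vector of $L$. Let $\mathcal B\subset R^{kn}$ be the semialgebraic set of all $(a_1,\dots,a_k)$ with these two properties.

The rank condition alone has codimension $k_-(n-k_+)=n+\kappa-k_+$. Imposing in addition that a prescribed line lie in the kernel gives codimension $n+\kappa$. Indeed, after an invertible column operation, one column vanishes and the other $k_++k_--1$ columns have rank at most $k_+$. The lines of $L$ form a family of dimension $\delta-1$. Consequently,

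$$\operatorname{codim}\mathcal B\ge n+\kappa-\min\{k_+,\delta-1\}>n .$$

So $\mathcal B\times R^n$ is a finite union of manifolds of dimension less than $kn$. Its image under the $C^1$ map $((a_i),u)\mapsto(a_i-\nabla\phi_i(u))_{i=1}^k$ has measure zero. If the rows of $M$ avoid these finitely many images, the gradients of $\phi(x)+Mx$ have no obstruction at any point. This proves (i).

*Suppose that (ii) fails at $\lambda$.* If $k_-\le1$, take $\phi(x)=-\|x\|^2\lambda$. For every $M$, the function $\lambda^T(\phi(x)+Mx)$ has a strict maximizer. By Lemma 2.2, $\lambda$ is an obstruction there, so (i) fails.

Now let $k_-\ge2$ and $(k_--1)(n-k_+)\le\min\{k_+,\delta-1\}$. This forces $k_+\ge1$. The vectors of $K^+$ with the sign pattern of $\lambda$ form a convex set with nonempty interior in $L$, and we move $\lambda$ into that interior.

Let $\rho=\min\{n,k_+\}$, and let $U\subseteq R^n$ be a subspace of dimension $\rho$. Choose vectors $a_i$, $i\in J_+$, that span $U$. Put

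$$a_j=\frac1{k_-|\lambda_j|}\sum_{i\in J_+}\lambda_ia_i\qquad(j\in J_-),$$

and let the remaining $a_i$ be zero. Fix $j_0\in J_-$ and write $J_0=J_-\setminus\{j_0\}$.

We claim that $(\lambda,a)$ has an open neighborhood $\mathcal N$ in $L\times R^{kn}$ in which the relations

$$\sum_i\lambda_i'a_i'=0,\qquad a_j'\in\operatorname{span}\{a_i':i\in J_+\}\quad(j\in J_0) \tag{11}$$

make $\lambda'$ an obstruction for $a'$. The matrix $(a_i')_{i\in J_+}$ keeps its full rank $\rho$ near $a$, so its pseudoinverse is continuous. For $j\in J_0$ we can therefore write

$$|\lambda_j'|a_j'=\sum_{i\in J_+}\pi_{ij}a_i',$$

with $\pi_{ij}$ close to $\lambda_i/k_-$. By (11), the same is true for $j_0$ with $\pi_{ij_0}=\lambda_i'-\sum_{j\in J_0}\pi_{ij}$. All the $\pi_{ij}$ are positive. Applying $\Psi$ and summing over $j\in J_-$ proves the claim. (This splitting is the easy direction of Blackwell's comparison theorem [11].)

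Consider the linear maps $R^{J_+\cup J_-}\to U$ that annihilate $\lambda$. Those whose restriction to $L$ has rank $\min\{\rho,\delta-1\}$ are dense among them. Perturb $a$ slightly within this space, staying in $\mathcal N$ and keeping $\operatorname{span}\{a_i:i\in J_+\}=U$. We may then assume that $V=\{\sum_i\mu_ia_i:\mu\in L\}\subseteq U$ satisfies

$$\dim V=\min\{\rho,\delta-1\}\ge(k_--1)(n-\rho).$$

Hence there are linear maps $N_j:R^n\to U^\perp$, $j\in J_0$, such that $v\mapsto(N_jv)_{j\in J_0}$ maps $V$ onto $(U^\perp)^{J_0}$. Put $H_j=N_j+N_j^T$, which agrees with $N_j$ on $V$. Define $H_{j_0}$ by $\sum_{j\in J_-}\lambda_jH_j=-\mathrm{Id}$, and put $H_i=0$ for $i\notin J_-$. Let

$$\phi_i(x)=a_i^Tx+\tfrac12x^TH_ix .$$

If $M$ has rows $M_i^T$, the gradients of $\phi(x)+Mx$ at $u$ are $a_i'=a_i+H_iu+M_i$. For small $M$, let $\Pi_M$ be the projection onto $U^\perp$ along $\operatorname{span}\{a_i+M_i:i\in J_+\}$. It depends smoothly on $M$, and (11) becomes

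$$\sum_i\lambda_i'a_i'=0,\qquad\Pi_Ma_j'=0\quad(j\in J_0).$$

This system holds at $(u,\lambda',M)=(0,\lambda,0)$. Its derivative there with respect to $(u,\lambda')\in R^n\times L$ is

$$(\dot u,\mu)\mapsto\Big(-\dot u+\sum_i\mu_ia_i,\ (\Pi_0H_j\dot u)_{j\in J_0}\Big).$$

The first component takes every value in $R^n$. On its kernel $\dot u$ ranges over $V$, so the second component takes every value in $(U^\perp)^{J_0}$ there. Thus the derivative is surjective.

By the implicit function theorem, for every small $M$ there is a solution $(u,\lambda')$ near $(0,\lambda)$. By the claim, $\lambda'$ is an obstruction at $u$. However, $\lambda'^T(\phi(x)+Mx)$ has Hessian close to $-\mathrm{Id}$, so it has no minimizer. Hence, for every small $M$, the map $\phi(x)+Mx$ is not $K$-$F$ convex for any $F$, and (i) fails. □

**Example 3.2** Let $K=\{t\in R^3:-(t_1+t_2+t_3)\ge\frac65\|t\|\}$. Its interior contains $-(\varepsilon_i+\varepsilon_j)$ for $i\ne j$, so every nonzero $\lambda\in K^+$ has $k_-\ge2$. Since $-\varepsilon_1\notin K$, a pattern with $k_+=1$ and $k_-=2$ occurs, and every such pattern has $\delta=3$. Condition (ii) therefore reduces to $n\ge3$.

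For this circular cone, almost every linear perturbation of any $C^2$ map on $R^n$, $n\ge3$, is $K$-$F$ convex for some $F$. The statement is false for $n=1$ and $n=2$.

## References

1. Hanson, MA: On sufficiency of the Kuhn-Tucker conditions. J. Math. Anal. Appl. **80**, 545-550 (1981)
2. Craven, BD: Invex functions and constrained local minima. Bull. Aust. Math. Soc. **24**, 357-366 (1981)
3. Hanson, MA, Mond, B: Further generalizations of convexity in mathematical programming. J. Inf. Optim. Sci. **3**, 25-32 (1982)
4. Craven, BD, Glover, BM: Invex functions and duality. J. Aust. Math. Soc. Ser. A **39**, 1-20 (1985)
5. Lee, GM, Kim, DS, Son, KH: On the equivalences of two type conditions concerning functions. Pusan Kyongnam Math. J. **9**, 93-97 (1993)
6. Caprari, E: $\rho$-invex functions and $(F,\rho)$-convex functions: properties and equivalences. Optimization **52**, 65-74 (2003)
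7. Agarwal, RP, Ahmad, I, Jayswal, A: Higher order symmetric duality in nondifferentiable multi-objective programming problems involving generalized cone convex functions. Math. Comput. Model. **52**, 1644-1650 (2010)
8. Suneja, SK, Louhan, P: Higher-order symmetric duality under cone-invexity and other related concepts. J. Comput. Appl. Math. **255**, 825-836 (2014)
9. Debnath, IP, Gupta, SK, Kumar, S: Symmetric duality for a higher-order nondifferentiable multiobjective programming problem. J. Inequal. Appl. **2015**, 3 (2015)
10. Kakutani, S: A generalization of Brouwer's fixed point theorem. Duke Math. J. **8**, 457-459 (1941)
11. Blackwell, D: Equivalent comparisons of experiments. Ann. Math. Stat. **24**, 265-272 (1953)
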